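# Exact Conductance Clustering via Lossless Rounding, under an Eigengap and Away from Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering relaxes an NP-hard graph partitioning problem, and a gap in the Laplacian spectrum is known to make the relaxation approximately correct. We show that a constant gap makes the hard problem itself tractable, apart from near-ties. Let $\rho(k)$ be the least value such that the graph has $k$ disjoint sets of conductance at most $\rho(k)$. Suppose that $\varepsilon=\rho(k)/\lambda_{k+1}$ is below an absolute constant. We find exactly optimal sets in polynomial time, for any $k$ and any cluster sizes, unless the two worst optimal clusters are tied to within a factor $1+O(\varepsilon)$. For $k=2$ this finds a minimum conductance cut unless that cut is almost perfectly balanced, and the excluded case is NP-hard. Without assuming any cluster structure, we also match every set of conductance at most $c\lambda_{r+1}/r$ by a nearby set of no larger conductance, in polynomial time for fixed $r$. The factor $r$ is necessary under the Small-Set Expansion Hypothesis. Both algorithms rest on a lossless rounding of a semidefinite program.

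## 1 Introduction

Take two well-connected groups of points, and add a thin band of points that are attached about equally to both groups and also to one another. The eigenvectors of the Laplacian locate the two groups, but they need not split the band in the best way. If we knew which points formed the band, we could contract the groups and split the band with minimum cuts. However, an approximate clustering does not tell us where its mistakes are, and contracting one wrong point may lose the optimum.

Gittens, Kambadur and Boutsidis [11] start from the NP-hard partitioning problem of Shi and Malik [27]. They pass to its eigenvector relaxation, and then to a randomized sketch of the eigenvectors. They ask for a rigorous link between the error of the sketch and the final clustering, which they would like to be identical to the unsketched one. Later work bounds the error of the whole pipeline under an eigengap [20, 21, 24, 28]. These bounds leave open whether the problem that one started from can be solved under the same assumption.

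We show that it can, for the conductance objective and apart from near-ties. Our algorithm replaces $k$-means with a rounding procedure that turns any 99%-accurate estimate of a cluster into one and the same *core*. Some optimal solution keeps every core intact, and minimum cuts finish the job. The main step is to prove that, near a cluster, a standard semidefinite relaxation has no integrality gap. The running time is polynomial, though much larger than that of the sketch.

## 2 Spectral clustering: the conductance point of view

Let $G(V,E)$ have $n$ nodes and symmetric nonnegative integer weights $\mathbf W_{uv}$, written in binary. Rational weights are scaled to integers. The degrees $d_u=\sum_v\mathbf W_{uv}$ are positive. Loops are allowed; they add to the degree and are never cut. Write
$$\mathrm{cut}(A,B)=\sum_{u\in A,v\in B}\mathbf W_{uv},\quad \mathrm{cut}(S)=\mathrm{cut}(S,V\setminus S),\quad \mathrm{vol}(S)=\sum_{u\in S}d_u,\quad \phi(S)=\frac{\mathrm{cut}(S)}{\mathrm{vol}(S)}.$$
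Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, where $\mathbf D$ is the diagonal matrix of degrees.

**Definition 1 (The $k$-way expansion problem [18]).** *Given $G$ and $2\le k<n$, find disjoint nonempty sets $S_1,\dots,S_k$ minimizing $\max_i\phi(S_i)$. The optimum is denoted $\rho(k)$.*

The sets need not cover $V$. For $k=2$ this is the minimum conductance problem, since $\rho(2)=\min\{\phi(S):0<\mathrm{vol}(S)\le\mathrm{vol}(V)/2\}$. The normalized cut objective of [27] is $\mathrm{Ncut}(S)=\phi(S)+\phi(V\setminus S)$.

**Definition 2 (Gap parameter).** *A rational $\Lambda>0$ is a gap parameter for $(G,k)$ if*
$$2\cdot10^4\rho(k)\le\Lambda\le\max\Big\{\lambda_{k+1},\ \frac{\rho(k+1)}{2\kappa\sqrt{\log_2 n}}\Big\},$$
*where $\kappa\ge1$ is the absolute constant in Lemma 7. We set $\varepsilon=\rho(k)/\Lambda$.*

Thus a constant spectral gap suffices, and so does a combinatorial gap of order $\sqrt{\log n}$. We have not optimized the constants.

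### 2.1 A semidefinite relaxation

For $A\subseteq V$ and $s>0$, let $\mathcal K(A,s)$ consist of the families of vectors $z=(z_u)_{u\in A}$ that satisfy the following, where $x_u=\|z_u\|^2$:

1. $x_u\le1$ for all $u$.
2. The squared distances among the points $\{0\}\cup\{z_u\}$ obey the triangle inequality.
3. (Spreading.) $\sum_{v\in A}d_v\langle z_u,z_v\rangle\le s\,x_u$ for all $u$.

This relaxes the indicator of a subset of $A$ of volume at most $s$. The *energy* and the *level sets* of $z$ are
$$\mathcal E_A(z)=\sum_{\{u,v\}\subseteq A}\mathbf W_{uv}\|z_u-z_v\|^2,\qquad U_\sigma=\{u\in A:x_u>\sigma\}.$$

## 3 Main result

The input is $G$, $k$ and a gap parameter $\Lambda$. Put
$$t=\Lambda/100,\qquad f(T)=\mathrm{cut}(T)+t\,\mathrm{vol}(T),$$
and let $\mathrm{den}(t)$ be the denominator of $t$. The following subroutine takes a *seed* $B\subseteq V$.

**Core$(B)$:**

1. Let $A$ minimize $\mathrm{cut}(A)+t\,\mathrm{vol}(A\triangle B)$. Reject if $A=\emptyset$.
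2. Let $s=\frac23\mathrm{vol}(A)+10^{-4}$ and $h_u=\mathrm{cut}(\{u\},V\setminus A)+td_u$. Find $z\in\mathcal K(A,s)$ minimizing $F(z)=\mathcal E_A(z)-\sum_{u\in A}h_ux_u$, with additive error less than $1/\mathrm{den}(t)$.
3. Find a level set $U$ with $\mathrm{vol}(U)\le s$ and $F(\mathbf 1_U)\le F(z)$. Reject if there is none. Let $C^\circ=A\setminus U$.
4. Let $C$ be the largest minimizer of $f$ among the supersets of $C^\circ$. Return $C$ if $\mathrm{vol}(C^\circ)-\frac12\mathrm{vol}(C)\ge\frac13\mathrm{vol}(A)$ and $\phi(C)\le t/2$. Otherwise reject.

**Clustering by Cores:**

1. For each $s=1.001^j\le2\,\mathrm{vol}(V)$, $j\ge1$, minimize $\mathcal E_V(z)-\Lambda\sum_ud_ux_u$ over $\mathcal K(V,s)$, with additive error $10^{-4}\Lambda$. For each $u$, record the seed $\{v:\langle z_u,z_v\rangle>1/2\}$.
2. Run Core on every seed. Let $C_1,\dots,C_k$ be the distinct sets returned.
3. Let $\mathcal T_i$ be the family of sets that contain $C_i$ and avoid every other $C_j$. Find $T_i\in\mathcal T_i$ of least conductance. Renumber so that $\phi(T_1)$ is the largest.
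4. For $j\ge2$, let $M_j$ be the smallest minimizer of $\mathrm{cut}(T)$ over the sets $T\in\mathcal T_j$ that avoid $T_1$.
5. Output $T_1,M_2,\dots,M_k$.

### 3.1 Running time

The algorithm solves $O(n\log\mathrm{vol}(V))$ semidefinite programs and polynomially many minimum cut problems. It is deterministic, and its running time is a fixed polynomial in the input length, whatever the value of $k$. If $\Lambda$ is unknown, one can try the powers of two and keep the best valid output. This costs a factor of two in the required gap and in $\varepsilon$.

### 3.2 Exactness

The following theorem and its corollary are proved in Section 6.

**Theorem 3.** *Let $\Lambda$ be a gap parameter for $(G,k)$. The algorithm outputs $k$ disjoint nonempty sets of conductance at most $(1+11\varepsilon)\rho(k)$. If some optimal family has at most one member of conductance greater than $\rho(k)/(1+11\varepsilon)$, then the output is exactly optimal.*

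**Corollary 4.** *Given a gap parameter for $(G,2)$, one can find in polynomial time:*

- *(a) a minimum conductance cut, provided that the volumes of the two sides of some such cut differ by a factor of at least $1+11\varepsilon$;*
- *(b) with no condition on the volumes, a cut whose Ncut value is at most $1+800\varepsilon^2$ times the minimum.*

The next result allows a gap at any index and makes no assumption on the number of clusters. It is proved in Section 8.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Given $G$, $1\le r<n$ and rationals $0<\delta\le1/2$ and $0<\lambda\le\lambda_{r+1}$, one can compute a list of sets in time $(2r/\delta)^{O(r)}$ times a polynomial in the input length. For every nonempty $S$ with $\phi(S)\le c\delta\lambda/r$, the list contains a set $T$ with*
$$\mathrm{vol}(T\triangle S)\le\delta\,\mathrm{vol}(S)\qquad\text{and}\qquad\phi(T)\le\phi(S).$$

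In particular, suppose that $\rho(2)\le c\delta\lambda/r$ and that some minimum conductance set has volume at most $\mathrm{vol}(V)/(2+2\delta)$. Then the list contains a minimum conductance cut.

Finally, Section 9 establishes the limits of these results.

**Theorem 6.** *Fix $\Gamma\ge10$ and $r\ge22$.*

- *(a) Minimum conductance and minimum Ncut are NP-hard on graphs with $\lambda_3\ge2/3$ and $\rho(2)\le1/\Gamma$.*
- *(b) Under the Small-Set Expansion Hypothesis, it is NP-hard on those graphs to approximate them within $1+c_0/\Gamma$ and $1+c_0/\Gamma^2$, respectively. Here $c_0>0$ is absolute.*
- *(c) Under the same hypothesis, given $G$, $N$ and $\theta\le500\lambda_{r+1}/r$, it is NP-hard to distinguish two cases: some set of volume at most $N$ has conductance at most $\theta$, or no set of volume at most $2N$ does.*

So some exception for ties is necessary unless P = NP. Under the hypothesis, the orders $\varepsilon$ in Theorem 3, $\varepsilon^2$ in Corollary 4 and $1/r$ in Theorem 5 are all best possible.

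## 4 Related work

**Spectral clustering under an eigengap.** Peng, Sun and Zanetti [24] bound the misclassified volume when $\lambda_{k+1}/\rho(k)$ is polynomially large in $k$. Macgregor and Sun [21] need only a constant gap for balanced clusters, and Macgregor [20] analyzes a sketch with $O(\log k)$ vectors. Sinop [28] recovers clusters of arbitrary sizes to relative error $O(\sqrt\varepsilon)$. These results approximate the optimal sets. Any such method can replace our Step 1 once its error is at most 1% per cluster, and the output is then identical (Theorem 9(a)).

**The Sun, Zhang and Zhou result [29].** This is the result closest to Theorem 3. Given an $\alpha$-approximation for $\rho(k)$, they use minimum cuts to obtain a $(1+\eta)$-approximation, provided $\rho(k+1)/\rho(k)\ge18(\alpha+1)(1+\eta)/\eta$. Their procedure is much faster than ours, but the gap it needs grows without bound as $\eta\to0$.

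**Exact recovery.** Ling and Strohmer [19] and Boedihardjo, Deng and Strohmer [7] certify optimal ratio or normalized cuts. They require *every* node to send little weight out of its cluster, which excludes the band of Section 1. Bilu and Linial [6] study instances whose optimum survives multiplicative perturbations of the weights. Our gap assumption restricts only the total boundary of each cluster.

**Graphs with few small eigenvalues.** Subspace enumeration [2, 16] finds sets close to any sparse set. Guruswami and Sinop [13] approximate sparsest cut within $(1+\eta)/\delta$ in time $2^{O(r/(\delta\eta))}\mathrm{poly}(n)$, when the optimum is at most $(1-\delta)\lambda_r$. Arora, Ge and Sinop [3] give approximation schemes under small-set expansion. Theorems 5 and 6(c) determine the gap at which the loss in conductance can be removed altogether.

**Borrowed tools.** The relaxation $\mathcal K(A,s)$ is a variant of that of Bansal et al. [5]. Step 1 of Core is flow improvement [1, 17], and Step 4 of the main algorithm uses isolating cuts [10]. Reading clusters off balls of a semidefinite solution appears in [22]. Other notions of core, and procedures for trimming clusters, appear in [15, 23, 26]. To our knowledge, the lossless roundings in Lemmas 11 and 16 are new.

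## 5 Preliminaries

The cut function is submodular and posimodular. That is, $\mathrm{cut}(S)+\mathrm{cut}(T)$ is at least each of
$$\mathrm{cut}(S\cup T)+\mathrm{cut}(S\cap T)\qquad\text{and}\qquad\mathrm{cut}(S\setminus T)+\mathrm{cut}(T\setminus S).$$
Let $\ell$ be an affine function of $\mathbf 1_T$. One minimum cut computation gives the smallest and the largest minimizer of $\mathrm{cut}(T)+\ell(T)$ over $B_0\subseteq T\subseteq B_1$. If $\ell>0$ on this range, binary search also minimizes $\mathrm{cut}(T)/\ell(T)$ exactly.

Functions on $V$ carry the inner product $\sum_ud_up(u)p'(u)$. We have $\lambda_{k+1}\le2\rho(k+1)$ [18], so a gap parameter satisfies
$$\rho(k+1)\ge\Lambda/2.\tag{1}$$
A *good family* consists of $k$ disjoint nonempty sets of conductance at most $10^{-4}\Lambda=t/100$. Every optimal family is good.

For vectors indexed by $S$, let $\bar z=\sum_{u\in S}d_uz_u/\mathrm{vol}(S)$ and
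$$\mathrm{Var}_S(z)=\sum_{u\in S}d_u\|z_u-\bar z\|^2=\sum_{\{u,v\}\subseteq S}\frac{d_ud_v}{\mathrm{vol}(S)}\|z_u-z_v\|^2.$$
The following bound on the integrality gap of sparsest cut is needed only for the second term in Definition 2.

**Lemma 7 ([4]; see [9] for arbitrary demands).** *There is an absolute $\kappa\ge1$ such that the following holds. Let $\mathbf W'$ be nonnegative edge weights on $S\subseteq V$ under which each cut $(U,S\setminus U)$ has weight at least $\alpha\,\mathrm{vol}(U)\mathrm{vol}(S\setminus U)/\mathrm{vol}(S)$. If the squared distances among $(z_u)_{u\in S}$ obey the triangle inequality, then*
$$\sum_{\{u,v\}\subseteq S}\mathbf W'_{uv}\|z_u-z_v\|^2\ge\frac{\alpha}{\kappa\sqrt{\log_2n}}\mathrm{Var}_S(z).$$

### 5.1 Properties of the relaxation

The triangle inequalities through the origin give $0\le\langle z_u,z_v\rangle\le\min(x_u,x_v)$. Hence
$$|x_u-x_v|\le\|z_u-z_v\|^2\le x_u+x_v.\tag{2}$$

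To *collapse* a set $U$ of volume at most $s$ is to replace all $z_u$, $u\in U$, by one common vector of squared norm $\beta\le1$, orthogonal to the other vectors. This preserves membership in $\mathcal K(A,s)$. Spreading is clear. The triangle inequalities hold because the squared distance from the new point to an old point $p$ is $\beta+\|p\|^2$.

We use only non-integer values of $s$. Nodes with $d_u>s$ are forced to have $z_u=0$. On the remaining nodes, the Gram matrix $\mathbf I/(n+1)+\vartheta\mathbf 1\mathbf 1^T$ is strictly feasible for a small $\vartheta>0$ of polynomial bit length. This stays true if we add the constraint $\sum_ud_ux_u\le s$. The ellipsoid method [12] therefore returns, in polynomial time, an exactly feasible rational Gram matrix whose objective has exponentially small additive error.

For $z\in\mathcal K(A,s)$ and $\tau\ge0$, define the *truncated energy* $Q(\tau)=\sum_{\{u,v\}\subseteq A}\mathbf W_{uv}e_\tau(u,v)$, where
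$$e_\tau(u,v)=\begin{cases}\|z_u-z_v\|^2&\text{if }x_u,x_v\le\tau,\\ |\min(x_u,\tau)-\min(x_v,\tau)|&\text{otherwise.}\end{cases}$$

**Lemma 8.** *We have $e_\tau(u,v)\le2\tau$ and*
$$\|z_u-z_v\|^2\ge e_\tau(u,v)+|(x_u-\tau)_+-(x_v-\tau)_+|.$$
*If $\tau>0$, then some $\sigma\in[\tau/2,\tau)$ has $\mathrm{cut}(U_\sigma,A\setminus U_\sigma)\le2Q(\tau)/\tau$.*

*Proof.* The first claim follows from (2). The second is an equality if $x_u,x_v\le\tau$. Otherwise its right side is $|x_u-x_v|$, and (2) applies. Finally, $e_\tau(u,v)\ge|\min(x_u,\tau)-\min(x_v,\tau)|$ for all pairs. Hence $\int_0^\tau\mathrm{cut}(U_\sigma,A\setminus U_\sigma)\,d\sigma\le Q(\tau)$, which gives the third claim. ∎

## 6 Proof of Theorem 3

We rely on the following description of Step 2, whose proof is in Section 7.1.

**Theorem 9.** *Given a gap parameter, Step 2 produces exactly $k$ sets, and they are nonempty and pairwise disjoint. Every good family $S_1,\dots,S_k$ can be numbered so that, for all $i$:*

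- *(a) Core$(B)=C_i$ whenever $\mathrm{vol}(B\triangle S_i)\le\mathrm{vol}(S_i)/100$;*
- *(b) the set $S_i'=(S_i\cup C_i)\setminus\bigcup_{j\ne i}C_j$ satisfies $\phi(S_i')<\phi(S_i)$, unless $S_i'=S_i$.*

*Moreover, (c) every $T\in\mathcal T_i$ satisfies $\mathrm{vol}(T\setminus C_i)\le5\,\mathrm{cut}(T)/\Lambda$.*

Let $S_1,\dots,S_k$ be any optimal family, numbered as above, and put $\phi_i=\phi(T_i)$. Since $S_i'\in\mathcal T_i$, part (b) gives
$$\phi_i\le\phi(S_i)\le\rho(k).\tag{3}$$

We first check that the output sets are disjoint. Each $M_j$ avoids $T_1$ by construction. For distinct $j,l\ge2$, the sets $M_j\setminus M_l$ and $M_l\setminus M_j$ are feasible for the problems that define $M_j$ and $M_l$. By posimodularity both are optimal. Minimality then gives $M_j\cap M_l=\emptyset$.

Now fix $j\ge2$. Since $T_1\setminus T_j\in\mathcal T_1$,
$$\mathrm{cut}(T_1\setminus T_j)\ge\phi_1\mathrm{vol}(T_1\setminus T_j)=\mathrm{cut}(T_1)-\phi_1\mathrm{vol}(T_1\cap T_j).$$
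Also $T_1\cap T_j\subseteq T_j\setminus C_j$. Posimodularity, part (c) and (3) give
$$\mathrm{cut}(M_j)\le\mathrm{cut}(T_j\setminus T_1)\le\mathrm{cut}(T_j)+\phi_1\mathrm{vol}(T_j\setminus C_j)\le(1+5\varepsilon)\,\mathrm{cut}(T_j).$$
Part (c) also gives $\mathrm{vol}(M_j)\ge\mathrm{vol}(C_j)\ge(1-5\varepsilon)\mathrm{vol}(T_j)$. So the largest conductance in the output is at most
$$\max\Big\{\phi_1,\ (1+11\varepsilon)\max_{j\ge2}\phi_j\Big\}.$$
By (3), this is at most $(1+11\varepsilon)\rho(k)$.

Suppose that at most one $\phi(S_i)$ exceeds $\rho(k)/(1+11\varepsilon)$. By (3) the same holds for the $\phi_i$, and the only possible exception is the largest one, $\phi_1$. The bound above is then at most $\rho(k)$. ∎

### 6.1 Proof of Corollary 4

For (a), the two sides of the given cut form an optimal family. Their conductances differ by a factor of at least $1+11\varepsilon$, so Theorem 3 applies. Take the output set of smaller volume.

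For (b), let $(S_1,S_2)$ minimize Ncut, and let $\nu$ be the smaller of the two volumes. Both conductances are at most $2\rho(2)$, so the family is good. The sets $S_1',S_2'$ also partition $V$. Hence optimality and Theorem 9(b) force $S_i\in\mathcal T_i$. Since $\mathrm{cut}(S_i)\le2\rho(2)\nu$, Theorem 9(c) gives $\mathrm{vol}(V\setminus(C_1\cup C_2))\le20\varepsilon\nu$.

Write $\mathrm{Ncut}(T)=\mathrm{cut}(T)/g(\mathrm{vol}(T))$, where $g(a)=a-a^2/\mathrm{vol}(V)$. Let $\ell$ be the tangent to $g$ at $\mathrm{vol}(C_1)$. For $T\in\mathcal T_1$ and $a=\mathrm{vol}(T)$, we have $g(a)\ge\nu/4$ and
$$0\le\ell(a)-g(a)\le(20\varepsilon\nu)^2/\mathrm{vol}(V)\le200\varepsilon^2\nu\le800\varepsilon^2g(a).$$
It therefore suffices to minimize $\mathrm{cut}(T)/\ell(\mathrm{vol}(T))$ over $\mathcal T_1$. ∎

## 7 Analysis of the rounding

Throughout this section, $S$ is a member of a good family and $N=\mathrm{vol}(S)$. We begin with a Poincaré inequality for $S$.

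**Lemma 10.** *Suppose that the squared distances among $(z_u)_{u\in S}$ obey the triangle inequality and are at most $\beta$. Then*
$$\mathcal E_S(z)+\beta\,\mathrm{cut}(S)\ge\tfrac\Lambda2\mathrm{Var}_S(z).$$

*Proof.* Let $b_u=\mathrm{cut}(\{u\},V\setminus S)$.

Suppose first that $\Lambda\le\lambda_{k+1}$. A unit function $p=\sum_ja_j\mathbf 1_{S_j}$ has $\mathcal E_V(p)\le2\sum_ja_j^2\mathrm{cut}(S_j)\le2\cdot10^{-4}\Lambda$. Let $y$ be a unit function supported on $S$ with mean zero. It is orthogonal to every such $p$, and Cauchy–Schwarz gives
$$\mathcal E_V(ap+a'y)\le(a^2+a'^2)\big(\mathcal E_V(p)+\mathcal E_V(y)\big).$$
By the Courant–Fischer theorem, $\mathcal E_V(y)\ge\lambda_{k+1}-2\cdot10^{-4}\Lambda\ge\Lambda/2$. Applying this to each coordinate of $(z-\bar z)\mathbf 1_S$ yields
$$\mathcal E_S(z)+\sum_{u\in S}b_u\|z_u-\bar z\|^2\ge\tfrac\Lambda2\mathrm{Var}_S(z).$$
By convexity $\|z_u-\bar z\|^2\le\beta$, and the claim follows.

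Otherwise $\rho'=\rho(k+1)\ge2\kappa\Lambda\sqrt{\log_2n}$. Let $U\subset S$ be nonempty with $\mathrm{vol}(U)\le N/2$. Replacing $S$ by $U$ and $S\setminus U$ gives $k+1$ disjoint sets, so one of these two has conductance at least $\rho'$. If it is $S\setminus U$, then $\mathrm{cut}(U)\ge\mathrm{cut}(S\setminus U)-\mathrm{cut}(S)\ge\rho'N/4$. In both cases $\mathrm{cut}(U)\ge\rho'\mathrm{vol}(U)/2$.

Put $\mathbf W'_{uv}=\mathbf W_{uv}+(b_ud_v+b_vd_u)/N$ on $S$. The cut $(U,S\setminus U)$ has $\mathbf W'$-weight at least $\mathrm{cut}(U)/2\ge\rho'\mathrm{vol}(U)/4$. The $\mathbf W'$-energy of $z$ is at most $\mathcal E_S(z)+\beta\,\mathrm{cut}(S)$. Now apply Lemma 7 with $\alpha=\rho'/4$. ∎

The next lemma is the key step. A random level set of $z$ costs no more than $z$ on average, but the low level sets may be too large. We show that, whenever this happens, the short vectors carry enough energy to pay for discarding those levels.

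**Lemma 11 (Lossless rounding).** *Suppose that $\mathrm{vol}(A\triangle S)\le0.03N$ and $\mathrm{cut}(A)\le0.02tN$. Let $s$ and $F$ be as in Core. Then every $z\in\mathcal K(A,s)$ has a level set $U$ with $\mathrm{vol}(U)\le s$ and $F(\mathbf 1_U)\le F(z)$.*

*Proof.* We have $0.64N\le s\le0.69N$ and $\sum_uh_u=\mathrm{cut}(A)+t\,\mathrm{vol}(A)\le1.05tN$. Let $m\in[0,1]$ be the least $\sigma\ge0$ with $\mathrm{vol}(U_\sigma)\le s$. By Lemma 8,
$$F(z)\ge\int_{2m}^\infty F(\mathbf 1_{U_\sigma})\,d\sigma+Q(2m)-2.1\,tmN.$$
The integrand vanishes for $\sigma\ge1$, so the integral is at least $\min_{\sigma\ge m}F(\mathbf 1_{U_\sigma})$. It suffices to show that $Q(2m)\ge2.1\,tmN$. We may assume $m>0$. By the minimality of $m$, the nodes with $x_u\ge m$ then have volume greater than $s$.

By Lemma 8, choose $\sigma\in[m,2m)$ with $\mathrm{cut}(U_\sigma,A\setminus U_\sigma)\le Q(2m)/m$. Collapse $U_\sigma$ to a vector of squared norm $m$, and extend the result by zero outside $A$. Call it $z'$. All its squared norms are at most $2m$.

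Edges inside $A\setminus U_\sigma$ contribute at most $Q(2m)$ to the energy of $z'$. Edges from $U_\sigma$ to $A\setminus U_\sigma$ have squared length at most $3m$, and edges leaving $A$ have squared length at most $2m$. Thus
$$\mathcal E_S(z')\le4Q(2m)+0.04\,tmN.$$

On the other hand, $M=\sum_{u\in S}d_u\|z'_u\|^2\ge m(s-0.03N)\ge0.61\,mN$. Inner products are nonnegative, so spreading gives $\|\sum_{u\in S}d_uz'_u\|^2\le sM$. Hence
$$\mathrm{Var}_S(z')\ge(1-s/N)M\ge0.18\,mN.$$
Lemma 10, with $\beta=4m$ and $\Lambda=100t$, gives $\mathcal E_S(z')\ge(9-0.04)\,tmN$. Comparing the two bounds yields $Q(2m)\ge2.23\,tmN$. ∎

Call a nonempty set $C$ a *core* if every $T\subseteq V$ with $\mathrm{vol}(T\cap C)\ge\mathrm{vol}(C)/2$ satisfies $f(T)\ge f(C)$, with equality only if $T\subseteq C$.

**Lemma 12.** *Let $C$ be a core and $T\subseteq V$.*

- *(a) If $\mathrm{vol}(T\cap C)\ge\mathrm{vol}(C)/2$, then $\mathrm{cut}(T\cup C)\le\mathrm{cut}(T)-t\,\mathrm{vol}(C\setminus T)$.*
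- *(b) If $\mathrm{vol}(T\cap C)\le\mathrm{vol}(C)/2$, then $\mathrm{cut}(T\setminus C)\le\mathrm{cut}(T)-t\,\mathrm{vol}(T\cap C)$.*
- *(c) Two cores of conductance at most $t/2$ are equal or disjoint.*

*Proof.* Part (a) combines submodularity with $f(T\cap C)\ge f(C)$. Part (b) combines posimodularity with $f(C\setminus T)\ge f(C)$.

For (c), let $\mathrm{vol}(C)\le\mathrm{vol}(C')$ and $I=C\cap C'$. If $\mathrm{vol}(I)\ge\mathrm{vol}(C')/2$, then $f(C)=f(C')$ and each set contains the other. Otherwise (b) gives $\mathrm{cut}(C\setminus C')\le\mathrm{cut}(C)-t\,\mathrm{vol}(I)$. In particular $\mathrm{vol}(I)\le\mathrm{cut}(C)/t\le\mathrm{vol}(C)/2$. Then $f(C\setminus C')\ge f(C)$, that is, $\mathrm{cut}(C\setminus C')\ge\mathrm{cut}(C)+t\,\mathrm{vol}(I)$. So $I=\emptyset$. ∎

**Lemma 13.** *Every set returned by Core is a core. If $\mathrm{vol}(B\triangle S)\le N/100$, then Core$(B)$ returns a set that has more than half of its volume in $S$.*

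*Proof.* For $U\subseteq A$ we have $F(\mathbf 1_U)=f(A\setminus U)-f(A)$, which is a multiple of $1/\mathrm{den}(t)$. Suppose that the procedure returns $C$. The set found in Step 3 has value less than $1/\mathrm{den}(t)$ above the optimum of the relaxation. So $C^\circ$ minimizes $f$ exactly among the subsets of $A$ of volume at least $\mathrm{vol}(A)/3$.

Let $T$ contain at least half of the volume of $C$. The test in Step 4 gives $\mathrm{vol}(T\cap C^\circ)\ge\mathrm{vol}(A)/3$. Hence
$$f(T)\ge f(T\cup C^\circ)+f(T\cap C^\circ)-f(C^\circ)\ge f(T\cup C^\circ)\ge f(C).$$
Equality forces $T\subseteq C$, because $C$ is the largest minimizer. So $C$ is a core.

Now let $\mathrm{vol}(B\triangle S)\le N/100$. Comparing $A$ with $S$ in Step 1 gives $\mathrm{cut}(A)+t\,\mathrm{vol}(A\triangle B)\le0.02tN$. Thus Lemma 11 applies, and Step 3 succeeds. As above, $C^\circ$ is an exact minimizer, so
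$$f(C)\le f(C^\circ)\le f(A\cap S)\le\mathrm{cut}(A)+\mathrm{cut}(S)+tN\le1.03\,tN.$$

Let $T$ be $C^\circ$ or $C$. Then $\mathrm{vol}(T\cap S)\ge\mathrm{vol}(A)/3-0.03N\ge0.29N$. Lemma 10, applied to $\mathbf 1_T$, gives $\mathrm{cut}(T)\ge14t\,\mathrm{vol}(S\setminus T)-0.01tN$. Together with $f(T)\le1.03tN$, this yields
$$13\,\mathrm{vol}(S\setminus T)+\mathrm{vol}(T\setminus S)\le0.04N.$$
So $0.99N\le\mathrm{vol}(T)\le1.04N$ and $\mathrm{cut}(C)\le0.04tN$. Both tests in Step 4 pass, and most of $C$ lies in $S$. ∎

**Lemma 14.** *Step 1 of the main algorithm records a seed $B$ with $\mathrm{vol}(B\triangle S)\le N/100$.*

*Proof.* Take $s\in[N,1.001N]$, and let $z$ be the computed solution. Collapsing $S$ to a unit vector is feasible. It leaves the edges outside $S$ unchanged, and it gives squared length at most 2 to the edges leaving $S$. Since $z$ is nearly optimal,
$$\mathcal E_S(z)+\Lambda\sum_{u\in S}d_u(1-x_u)\le2\,\mathrm{cut}(S)+10^{-4}\Lambda\le3\cdot10^{-4}\Lambda N.$$
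Lemma 10 with $\beta=2$ now gives
$$N\|\bar z\|^2=N-\sum_{u\in S}d_u(1-x_u)-\mathrm{Var}_S(z)\ge0.999N.$$
By averaging, some $u\in S$ has $\sum_{v\in S}d_v\langle z_u,z_v\rangle\ge0.999N$. By spreading, the same sum over $v\notin S$ is at most $0.002N$. Thus $\sum_vd_v|\langle z_u,z_v\rangle-\mathbf 1_S(v)|\le0.003N$, and the seed of $u$ differs from $S$ in volume at most $0.006N$. ∎

### 7.1 Proof of Theorem 9

Consider all the sets that Core returns, over all possible seeds. By Lemmas 13 and 12(c), the distinct ones are disjoint cores. By (1), there are at most $k$ of them. By Lemmas 13 and 14, for each $i$ Step 2 returns a core $C_i$ with more than half of its volume in $S_i$. These $k$ cores are distinct, so there are no others. This proves the first assertion, and Lemma 13 then gives (a).

For (b), add $C_i$ to $S_i$ using Lemma 12(a). Then remove the other cores one at a time using Lemma 12(b), which applies because $S_i$ contains less than half of each. With $\Delta=\mathrm{vol}(S_i\triangle S_i')$ we get
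$$\mathrm{cut}(S_i')\le\mathrm{cut}(S_i)-t\Delta\le\phi(S_i)\mathrm{vol}(S_i')-(t-\phi(S_i))\Delta.$$
Since $t>\phi(S_i)$, part (b) follows.

For (c), the set $T\setminus C_i$ is disjoint from all $k$ cores, and their conductances are below $\Lambda/2$. By (1) and $f(C_i)\le f(T)$,
$$\tfrac\Lambda2\mathrm{vol}(T\setminus C_i)\le\mathrm{cut}(T\setminus C_i)\le\mathrm{cut}(T)+\mathrm{cut}(C_i)\le2\,\mathrm{cut}(T)+t\,\mathrm{vol}(T\setminus C_i).$$
Rearranging proves (c). ∎

## 8 Proof of Theorem 5

Let $g_1,\dots,g_r$ be orthonormal eigenfunctions of $\mathbf I-\mathbf D^{-1}\mathbf W$ for $\lambda_1,\dots,\lambda_r$. The *leverage* of a set $P$ is $\mathrm{lev}(P)=\sum_{u\in P}d_u\sum_ig_i(u)^2$, so $\mathrm{lev}(V)=r$.

**Lemma 15.** *If $z\in\mathcal K(V,s)$ and $x_u\le\beta$ on $P$, then*
$$\sum_{u\in P}d_ux_u\le\mathcal E_V(z\mathbf 1_P)/\lambda+s\beta\,\mathrm{lev}(P).$$
*In particular, if $\mathrm{lev}(P)\le1/2$, then $\mathrm{vol}(P)\le2\,\mathrm{cut}(P)/\lambda$.*

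*Proof.* Expand each coordinate of $z\mathbf 1_P$ in the eigenbasis. The left side is at most $\mathcal E_V(z\mathbf 1_P)/\lambda+\sum_i\|\sum_{u\in P}d_ug_i(u)z_u\|^2$. Use $g_i(u)g_i(v)\le(g_i(u)^2+g_i(v)^2)/2$ and the nonnegativity of the inner products. The $i$th summand is then at most
$$\sum_{u\in P}d_ug_i(u)^2\sum_vd_v\langle z_u,z_v\rangle\le s\beta\sum_{u\in P}d_ug_i(u)^2.$$
For the last claim, take $z=\mathbf 1_P$, $s=\mathrm{vol}(P)$ and $\beta=1$. ∎

Put $\eta=c\delta/r$, and fix $S$ with $\phi(S)\le\eta\lambda$. By enumeration, we may assume that we have a power of two $N\in[\mathrm{vol}(S),2\,\mathrm{vol}(S)]$. Put $R=\delta N/4$, and choose a non-integer rational $s\in[33\eta N,34\eta N]$. For small $c$ we have $s\le R/8$.

We first locate $S$ roughly, by subspace enumeration. Compute $(2r/\delta)^{O(r)}$ functions such that each unit function in $\mathrm{span}(g_1,\dots,g_r)$ is within $\sqrt\eta$ of one of them. The squared distance from $\mathbf 1_S$ to this span is at most $\mathrm{cut}(S)/\lambda\le\eta N$. So a multiple of one of our functions is within $2\sqrt{\eta N}$ of $\mathbf 1_S$. One of its threshold sets $B$ therefore has $\mathrm{vol}(B\triangle S)\le16\eta N$. We try all these sets.

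Let $A$ minimize $\mathrm{cut}(A)+\lambda\,\mathrm{vol}(A\triangle B)$. Comparison with $S$ gives
$$\mathrm{cut}(A)\le17\eta\lambda N,\qquad\mathrm{vol}(A\triangle S)\le s.$$

Next we relax the indicator of $A\triangle S$. Call $z$ *feasible* if $z\in\mathcal K(V,s)$ and $\sum_ud_ux_u\le s$. Set $y_u=1-x_u$ for $u\in A$, and $y_u=x_u$ otherwise. Let $\partial A$ be the set of edges cut by $A$. For rational $\theta$, the objective
$$F_\theta(z)=\sum_{\{u,v\}\notin\partial A}\mathbf W_{uv}\|z_u-z_v\|^2+\sum_{\{u,v\}\in\partial A}\mathbf W_{uv}|y_u-y_v|-\theta\sum_ud_uy_u$$
is convex in the Gram matrix. Put $T_\sigma=\{u:y_u>\sigma\}$, and call $T_\sigma$ *near* if $\mathrm{vol}(T_\sigma\triangle A)\le R$.

**Lemma 16.** *Let $c$ be small enough and $0\le\theta\le\eta\lambda$. If $z$ is feasible and $F_\theta(z)<1/(2\,\mathrm{den}(\theta))$, then some near $T_\sigma$ has $\mathrm{cut}(T_\sigma)\le\theta\,\mathrm{vol}(T_\sigma)$.*

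*Proof.* Suppose not. Then $\mathrm{cut}(T_\sigma)-\theta\,\mathrm{vol}(T_\sigma)\ge1/\mathrm{den}(\theta)$ for every near $T_\sigma$. We first show that the truncated energy is small at every relevant scale.

Let $M(\tau)=\sum_ud_u\min(x_u,\tau)$. Fix $0<\tau\le1/4$ and put $I=[\tau,1-\tau)$. For an edge $uv$, let $\pi_{uv}$ be the measure of the $\sigma\in I$ for which $T_\sigma$ cuts it.

- If $uv\notin\partial A$, then $\pi_{uv}\le|(x_u-\tau)_+-(x_v-\tau)_+|$. Lemma 8 gives $\|z_u-z_v\|^2\ge\pi_{uv}+e_\tau(u,v)$.
- If $uv\in\partial A$, then $|y_u-y_v|\ge\pi_{uv}\ge\pi_{uv}+e_\tau(u,v)-2\tau$.
- The number $y_u$ exceeds the measure of $\{\sigma\in I:u\in T_\sigma\}$ by at most $2\tau$ if $u\in A$, and by at most $2\min(x_u,\tau)$ otherwise.

Summing these bounds,
$$F_\theta(z)\ge\int_I\big(\mathrm{cut}(T_\sigma)-\theta\,\mathrm{vol}(T_\sigma)\big)d\sigma+Q(\tau)-2\tau\,\mathrm{cut}(A)-2\theta\big(\tau\,\mathrm{vol}(A)+M(\tau)\big).$$
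For $\sigma\in I$ we have $T_\sigma\triangle A\subseteq U_\tau$, and $\mathrm{vol}(U_\tau)\le M(\tau)/\tau$. So if $M(\tau)\le R\tau$, all these sets are near, and
$$F_\theta(z)\ge\frac1{2\,\mathrm{den}(\theta)}+Q(\tau)-\tau H,\qquad\text{where }H=40\eta\lambda N.\tag{4}$$
By the hypothesis on $F_\theta(z)$, this cannot hold for arbitrarily small $\tau$. The function $M(\tau)/\tau$ is continuous and nonincreasing, and $M(1/8)\le s\le R/8$. Hence some $m\in(0,1/8]$ has $M(m)=Rm$. By (4),
$$Q(\tau)\le\tau H\qquad\text{for all }\tau\in[m,1/4].$$

We now contradict $M(m)=Rm$ by slicing $V$ according to the size of $x_u$. Let $J\ge0$ be the largest integer with $2^{J+1}m\le1/4$. For $0\le j\le J$, Lemma 8 gives $\sigma_j\in[2^jm,2^{j+1}m)$ with $\mathrm{cut}(U_{\sigma_j})\le2H$. Put $P_0=V\setminus U_{\sigma_0}$ and $P_j=U_{\sigma_{j-1}}\setminus U_{\sigma_j}$ for $j\ge1$. Every union of consecutive slices has cut at most $4H$. Since $\sigma_J>1/16$, we also have $\mathrm{vol}(U_{\sigma_J})\le16s$.

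With $\beta=2^{j+1}m$, we have $\mathcal E_V(z\mathbf 1_{P_j})\le Q(\beta)+\beta\,\mathrm{cut}(P_j)\le5\beta H$. For $j\ge1$, moreover, $x_u>\beta/4$ on $P_j$. Lemma 15 gives
$$\frac1m\sum_{u\in P_0}d_ux_u\le\frac{10H}\lambda+2sr,\qquad\mathrm{vol}(P_j)\le\frac{20H}\lambda+4s\,\mathrm{lev}(P_j)\quad(j\ge1).\tag{5}$$

Scan $P_1,\dots,P_J$ in order, closing a group as soon as its leverage exceeds $1/2$. At most $2r$ groups are closed. Bound the last slice of each closed group by (5). What remains consists of at most $2r+1$ runs of consecutive slices, each of leverage at most $1/2$. By Lemma 15, each run has volume at most $8H/\lambda$. Altogether,
$$R=\frac{M(m)}m\le\mathrm{vol}(U_{\sigma_0})+\frac1m\sum_{u\in P_0}d_ux_u=O\big(r(s+H/\lambda)\big)=O(r\eta N)=O(c)\,R.$$
The implied constant is absolute, so this is a contradiction for small $c$. ∎

To *test* $\theta$, minimize $F_\theta$ with error less than $1/(2\,\mathrm{den}(\theta))$, and look for a near $T_\sigma$ of conductance at most $\theta$. The point $\mathbf 1_{A\triangle S}$ is feasible and has value $\mathrm{cut}(S)-\theta\,\mathrm{vol}(S)$. By Lemma 16, the test succeeds for every $\theta\in[\phi(S),\eta\lambda]$.

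Run binary search on $[0,\eta\lambda]$, moving the upper end on success and the lower end on failure. The lower end never exceeds $\phi(S)$. So we obtain a near set $T$ with $\phi(T)<\phi(S)+\mathrm{vol}(V)^{-2}$. Distinct conductances differ by at least $\mathrm{vol}(V)^{-2}$, hence $\phi(T)\le\phi(S)$. Finally, $\mathrm{vol}(T\triangle S)\le R+s\le\delta\,\mathrm{vol}(S)$. The list consists of the sets obtained for all choices of $N$ and $B$. ∎

## 9 Proof of Theorem 6

For a graph $H$, let $\mu(X)$ and $\mathrm{cut}_H(X)$ be the volume and the cut of $X$, each divided by the total volume of $H$. We use the Small-Set Expansion Hypothesis only through the next lemma. It follows from [25, Theorem 3.5], because sets of measure at most $1/2$ in the Gaussian graph of correlation $1-\xi/4$ have expansion $\Omega(\sqrt\xi)$.

**Lemma 17 ([25]).** *Assume the Small-Set Expansion Hypothesis. There is an absolute rational $\xi\in(0,0.01]$ such that, for every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.*

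- *Yes: some $X$ has $\mu(X)=1/q$ and $\mathrm{cut}_H(X)\le\xi/q$.*
- *No: every $X$ with $\mu(X)\le1/2$ has $\mathrm{cut}_H(X)\ge2\xi\mu(X)-\gamma$.*

### 9.1 Parts (a) and (b)

Scale $H$ to total volume $\zeta\le1/\Gamma$. Add nodes $a$ and $b$, join each of them to every $u\in V(H)$ with weight $\mu(u)$, and give them loops so that $d_a=d_b=\Gamma$. Then $\rho(2)\le1/\Gamma$.

A function that vanishes at $a$ and $b$ has Rayleigh quotient at least $2/3$. So $\lambda_3\ge2/3$, and any cut that does not separate $a$ from $b$ has value at least $2/3$ under both objectives.

Let $\nu=\mathrm{vol}(V)/2\le2\Gamma$ and $\beta=(2+\zeta)|\mu(X)-\frac12|/\nu$. The cut $\{a\}\cup X$ has conductance and Ncut value
$$\frac1\nu\cdot\frac{1+\zeta\,\mathrm{cut}_H(X)}{1-\beta}\qquad\text{and}\qquad\frac2\nu\cdot\frac{1+\zeta\,\mathrm{cut}_H(X)}{1-\beta^2}.\tag{6}$$

For (a), let $H$ be a cubic graph on $p$ nodes and take $\zeta=(p\Gamma)^{-2}$. If $X$ is not a bisection, then $\beta^2\ge\zeta$, so the second factors in (6) are at least $1+\zeta$. For a bisection they equal $1+\zeta\,\mathrm{cut}_H(X)\le1+\zeta/2$. Thus both objectives are minimized exactly at the minimum bisections of $H$, which are NP-hard to find [8].

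For (b), use Lemma 17 with $q=2$ and $\gamma=\xi/10$. Take $\zeta=1/\Gamma$ for conductance and $\zeta=1/\Gamma^2$ for Ncut. In the Yes case, some $X$ makes the second factor in (6) at most $1+0.5\xi\zeta$. In the No case there are two possibilities. If $|\mu(X)-\frac12|\le0.1$, then $\mathrm{cut}_H(X)\ge0.7\xi$. Otherwise $\beta\ge0.1/\Gamma$. Either way the factor is at least $1+0.7\xi\zeta$. So we may take $c_0=\xi/10$.

### 9.2 Part (c)

We attach $H$ to the end of a chain of expanders, arranged so that every prefix of the chain has the same conductance.

Put $L=r-2$, $\rho_0=5/L$ and $\omega=(1+\rho_0)/(1-\rho_0)\le5/3$. Let $q$ be a large constant depending on $r$, and let $\gamma=\xi/(10q)$. Take $H$ from Lemma 17, and rescale and round its weights to polynomially bounded integers. This changes $\mu$ and $\mathrm{cut}_H$ by $o(1)$. With $\psi(X)=\mathrm{cut}_H(X)-2\xi\mu(X)$, the two cases become:

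- Yes: some $X$ has $\mu(X)\le2/q$ and $\psi(X)\le-\xi/(2q)$.
- No: $\psi(X)\ge-\xi/(5q)$ whenever $\mu(X)\le0.45$.

Let $p$ be the total volume of $H$. Fix an explicit $\Delta$-regular bipartite multigraph with $p$ nodes on each side and normalized second singular value at most $1/2$, where $\Delta$ is an absolute constant [14]. Put $\zeta=1/(\Delta p)$. The graph $G$ has nodes $a$ and $b$, layers $V_1,\dots,V_L$ of $p$ nodes each, and the nodes of $H$. Its edges are as follows.

1. Join $a$ to every node of $V_1$ with weight 1.
2. Join $V_j$ to $V_{j+1}$ by the expander, with weight $\omega^j/\Delta$ per edge.
3. Join each node of $V_L$ to one node of $H$ with weight $\omega^L$, so that $u\in V(H)$ receives $p\mu(u)$ such edges.
4. Include the edges of $H$, with their weights multiplied by $\zeta$.
5. Join each $u\in V(H)$ to $b$ with weight $\omega'p\mu(u)$, where $\omega'=\omega^{L+1}+(\rho_0-2\xi)\zeta/(1-\rho_0)$.
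6. Add loops so that $d_a=p/\rho_0$ and $d_b>2N$, where $N=2d_a$.

Set $\theta=\rho_0-\xi/(2q\Delta N)$.

*The spectrum.* Let $y$ vanish at $a$ and $b$ and have mean zero on every layer. These are $r$ linear conditions. The edges between $V_j$ and $V_{j+1}$ have energy at least $\frac12\omega^j\sum_{v\in V_j\cup V_{j+1}}y_v^2$, and the degrees in these layers are at most $4\omega^j$. So the layers contribute at most $8\mathcal E_V(y)$ to $\|y\|^2$.

Let $u(v)$ be the neighbor in $H$ of $v\in V_L$. Since $d_u\le4\omega^Lp\mu(u)$, the nodes of $H$ contribute at most
$$8\omega^L\sum_{v\in V_L}\big((y_{u(v)}-y_v)^2+y_v^2\big)\le72\,\mathcal E_V(y).$$
Hence $\lambda_{r+1}\ge1/80$ and $\theta\le500\lambda_{r+1}/r$.

*The cuts.* Orient the edges in items 1, 2, 3 and 5 from $a$ towards $b$. At $a$ and at every layer node $v$, the out-weight minus the in-weight is $\rho_0d_v$. At $u\in V(H)$ it is $\rho_0d_u-2\xi\zeta p\mu(u)$. Let $T$ avoid $b$, put $X=T\cap V(H)$, and let $\mathrm{in}(T)$ be the weight of the oriented edges entering $T$. Summing over $T$ gives
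$$\mathrm{cut}(T)-\rho_0\mathrm{vol}(T)=2\,\mathrm{in}(T)+\psi(X)/\Delta.\tag{7}$$

In the Yes case, let $S$ consist of $X$ and all its ancestors. Then $\mathrm{in}(S)=0$. For large $q$,
$$\mathrm{vol}(S)\le d_a+8(L+1)(\omega\Delta)^Lp/q\le N.$$
By (7), $\phi(S)\le\theta$.

In the No case, suppose that $\mathrm{vol}(T)\le2N$ and $\phi(T)\le\theta$. Then $b\notin T$. Every oriented edge has weight at least $1/\Delta$, and $\psi\ge-2\xi$, so (7) forces $\mathrm{in}(T)=0$. Thus $T$ contains all its ancestors, including $a$. Now (7) gives
$$\psi(X)\le-\Delta(\rho_0-\theta)d_a=-\xi/(4q),$$
so $\mu(X)>0.45$. By regularity, $T$ contains more than a $0.45$ fraction of every layer. Layer degrees are at least 2, so $\mathrm{vol}(T)>0.9Lp>2N$. This is a contradiction. ∎

## 10 Concluding Remarks

An eigengap is usually used to show that a relaxed solution lies close to an integral one. Lemma 11 uses it differently. If a solution has large support, its short vectors must have large variance, and the gap makes that variance expensive at every scale. This is why the loss is zero rather than small.

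Theorem 9(a) gives a rigorous form of the robustness assumed in [11]: under the gap assumption, all sufficiently accurate starting points lead to the identical clustering. The statement concerns our rounding procedure, and we make no such claim for $k$-means.

Two questions remain. First, we do not know whether the cores can be found in nearly linear time under a constant gap. Second, for $k\ge3$ our sets need not cover $V$. Theorem 9(b) shows that an optimal covering partition can be taken to respect the cores when its conductances are at most $10^{-4}\Lambda$, but we do not show how to assign the remaining nodes optimally.
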